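# Towards an Exact Theory of Learning with State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction is useful for reinforcement learning only if what is learned in the abstract space works in the ground space. Li, Walsh, and Littman showed that Q-learning finds an optimal policy when the abstraction preserves an optimal action and its value and the behavior policy is fixed. They also showed that it can fail when only the action is preserved. We replace these statements by necessary and sufficient conditions that allow behavior to change and do not require the Q-values to converge. Q-learning finds an optimal policy under *every* fair sampling schedule if and only if the abstraction passes an efficiently checkable dominance test. It does so under *some* fair schedule if and only if an optimal policy is representable. We also identify the exact class for model-based learning and show that these classes differ without bound in the compression they allow.

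## 1 Introduction

State abstraction shrinks a Markov decision process (MDP) by letting several states share one row of the value table. The price is that the abstract process need not be Markov. What the agent learns about an abstract state depends on which ground states it happens to sample. When its behavior changes, its estimates may oscillate forever, a phenomenon called *chattering* [8].

Li, Walsh, and Littman [12] arranged abstractions in a hierarchy and gave sufficient conditions for planning and learning along it. Their positive results for Q-learning, like the later ones reviewed below, first show that the table converges and then examine its limit. But an agent needs only the right greedy action, and this leaves several questions open:

- Which abstractions lead Q-learning to an optimal policy however its behavior changes?
- Which abstractions allow this for at least one behavior?
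- Can a model-based learner tolerate coarser abstractions?
- Can these abstractions be recognized efficiently?

Our main contribution, Theorem 2, answers the first two questions exactly, for every finite discounted MDP and with ties allowed. It strengthens the Q-learning theorem of [12] in three ways. It removes the fixed behavior policy. It enlarges the class of abstractions to the largest one for which the resulting guarantee holds. Finally, it shows that the failure at the coarse end of the hierarchy can always be repaired by rescheduling the backups, even in MDPs where every convergent run is wrong.

Section 2 gives notation and prior work. Section 3 develops the theory, Section 4 compares the sizes of the abstractions, and Section 5 concludes.

## 2 Background & Prior Work

Let $M=\langle S,A,P,R,\gamma\rangle$ be a finite MDP with $0\le\gamma<1$. Rewards are bounded and have means $R_s^a$. The optimal value functions are $V^*$ and $Q^*$. An abstraction is a surjection $\phi:S\to X$, and we identify each $x\in X$ with its class of ground states.

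An action is *good* at $x$ if it is optimal at every $s\in x$, and *bad* otherwise. Let $G(x)$ be the set of good actions. An abstract policy is optimal from every ground state exactly when it uses only good actions. Following [12], $\phi$ is

- a *$\pi^*$-irrelevance abstraction* if every $G(x)$ is nonempty;
- an *$a^*$-irrelevance abstraction* if, in addition, $V^*$ is constant on each class;
- a *$Q^*$-irrelevance abstraction* if every $Q^*(\cdot,a)$ is constant on each class.

A *table* is a function $Q:X\times A\to\mathbb R$, and a pair $(x,a)$ is an *entry*. Write $V_Q(x)=\max_aQ(x,a)$ and, for $v:X\to\mathbb R$,

$$T_s^av=R_s^a+\gamma\sum_{s'}P^a_{ss'}\,v(\phi(s')).$$

A *weighting* gives a probability distribution $w(\cdot,a)$ on each class for each action. It is *positive* if all $w(s,a)>0$. Averaging rewards and transitions with $w$ defines an abstract MDP $M_w$, whose optimal table satisfies $Q_w(x,a)=\sum_{s\in x}w(s,a)T_s^aV_{Q_w}$.

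All norms are maximum norms. We often use the *comparison principle*: if $F$ is a monotone contraction and $Q\le FQ$, then $Q$ lies below the fixed point of $F$, and likewise with the inequalities reversed.

### 2.1 Previous Work

Theorem 4 of [12] has three parts. Under $Q^*$-irrelevance, Q-learning converges to $Q^*$. Under $a^*$-irrelevance it may chatter, but with a fixed behavior policy it converges to a table whose greedy policy is optimal. Under $\pi^*$-irrelevance it can converge to a table whose greedy policy is suboptimal. McCallum [17] had asked whether his form of $a^*$-irrelevance is necessary, and [12] answered this only for locally checkable aggregation rules.

Singh et al. [18] and Kara and Yüksel [11] identify the limit of Q-learning under stationarity or ergodicity assumptions. Majeed and Hutter [16] show that $Q^*$-irrelevance is necessary and sufficient for convergence to $Q^*$, even beyond MDPs. Approximate versions of that condition yield loss bounds [1, 10] and regret bounds [3]. Sinha et al. [19] use periodic behavior, but keep a separate table for each phase.

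The closest recent result is by Eberhard et al. [4]. Their Committed Q-learning holds its action while the abstract state is unchanged. Under a fixed behavior policy and a condition called rewire-robustness, it finds the best reactive policy. That condition is sufficient and is weaker than $Q^*$-irrelevance. Our results concern the ordinary backup, ground optimality, and changing behavior. Table 1 summarizes the comparison.

| Work | Condition | Behavior | Guarantee |
|---|---|---|---|
| [12, 16] | $Q^*$-irrelevance | Changing | Table converges to $Q^*$ |
| [12] | $a^*$-irrelevance | Fixed | Optimal policy |
| [4] | Rewire-robustness | Fixed, committed | Best reactive policy |
| Theorem 2(1) | Dominance (exact) | Every fair schedule | Optimal policy |
| Theorem 2(2) | $\pi^*$-irrelevance (exact) | Some fair schedule | Optimal policy |

Table 1: Guarantees for Q-learning with state abstraction.

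Several of our tools are borrowed. Optimistic and pessimistic values come from bounded-parameter MDPs [7], and S. Li et al. [13] show that they bound value iteration with changing parameters. Discarding an action by comparing upper and lower bounds goes back to MacQueen [14]. Lemma 3 uses the ODE method [2]. What we add is that one such comparison is exactly the condition for Q-learning to succeed, together with the schedules that force failure or success.

## 3 An Exact Learning Theory

### 3.1 A General Definition of Behavior

At time $t$, a *schedule* chooses $s_t$, $a_t$, and a step size $\alpha_t\in[0,1]$, using the whole history and possibly randomization. The MDP returns a fresh reward $r_t$ and next state $s'_t$. Starting from an arbitrary table, Q-learning performs the backup

$$Q_{t+1}(\phi(s_t),a_t)=(1-\alpha_t)Q_t(\phi(s_t),a_t)+\alpha_t\big[r_t+\gamma V_{Q_t}(\phi(s_t'))\big].$$

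We record each ground state's *share* in the backups of its entry. Let $w_0$ be the uniform weighting. For $s\in\phi(s_t)$ put

$$w_{t+1}(s,a_t)=(1-\alpha_t)w_t(s,a_t)+\alpha_t\mathbf 1\{s=s_t\},$$

and leave the other shares unchanged.

**Definition 1** *A schedule is* fair *if, almost surely, $\sum_t\alpha_t^2<\infty$, the step sizes applied to each entry sum to infinity, and $\liminf_tw_t(s,a)>0$ for all $s,a$.*

If the $n$th backup of an entry has step size $1/n$, the shares are empirical frequencies. Any behavior that samples each ground pair a positive fraction of the time is then fair, including $\epsilon$-greedy exploration in a communicating MDP. The fixed-policy analysis in [12] treats the special case in which the weights have positive limits.

**Definition 2** *The* margin *of a table $Q$ is*

$$\min_{x}\ \min_{a\notin G(x)}\Big[\max_{b\in G(x)}Q(x,b)-Q(x,a)\Big],$$

*with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. A learner with bounded tables* succeeds *if, almost surely, every limit point of its tables has positive margin.*

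By compactness, success implies that from some time on every greedy policy is optimal in the ground MDP.

### 3.2 Geometry of Chattering

Define tables $Q^+$ and $Q^-$, with $V^\pm=V_{Q^\pm}$, by the contraction equations

$$Q^+(x,a)=\max_{s\in x}T_s^aV^+,\qquad Q^-(x,a)=\min_{s\in x}T_s^aV^-.\tag{1}$$

**Lemma 1** *For $s\in x$, we have $Q^-(x,a)\le Q^*(s,a)\le Q^+(x,a)$. Moreover, $Q^-=Q^+$ iff $\phi$ is a $Q^*$-irrelevance abstraction, and $V^-=V^+$ iff it is an $a^*$-irrelevance abstraction.*

**Proof** Regard $Q^\pm$ as functions on $S\times A$ and apply the comparison principle to the ground Bellman operator. This gives the inequalities.

If $V^-=V^+$, the inequalities make $V^*$ constant on classes and make any maximizer of $Q^-(x,\cdot)$ good. Conversely, under $a^*$-irrelevance the tables $\max_{s\in x}Q^*(s,a)$ and $\min_{s\in x}Q^*(s,a)$ both have row maxima $V^*$. They therefore solve (1), and $V^-=V^+$. Under $Q^*$-irrelevance these two tables coincide. The remaining implication follows from the inequalities. □

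The next lemma confines every run. Let $L=\liminf_tQ_t$ and $U=\limsup_tQ_t$, entry by entry.

**Lemma 2** *Under a fair schedule, almost surely there are positive weightings $w,w'$ such that, for all entries,*

$$U(x,a)\le\sum_{s\in x}w(s,a)T_s^aV_U,\qquad L(x,a)\ge\sum_{s\in x}w'(s,a)T_s^aV_L.\tag{2}$$

*Any tables satisfying (2) obey $U\le Q^+$ and $L\ge Q^-$.*

**Proof** If rewards are bounded by $r_{\max}$, induction gives $\|Q_t\|\le\max\{\|Q_0\|,r_{\max}/(1-\gamma)\}$. Write the target of the backup as $T_{s_t}^{a_t}V_{Q_t}+\xi_t$. The $\xi_t$ are bounded martingale differences. Hence $\sum\alpha_t\xi_t$, taken over the backups of any one entry, converges almost surely.

Fix an entry, and let $i,j$ range over the times of its backups. Put $\beta_{ti}=\alpha_i\prod_{i<j<t}(1-\alpha_j)$. The step sizes have infinite sum, so each $\beta_{ti}$ tends to zero, and

$$Q_t(x,a)=\sum_{i<t}\beta_{ti}\big(T^a_{s_i}V_{Q_i}+\xi_i\big)+o(1),\qquad w_t(s,a)=\sum_{i<t:\,s_i=s}\beta_{ti}+o(1).$$

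The products in $\beta_{ti}$ are nondecreasing in $i$ and at most one. Summation by parts gives

$$\Big|\sum_{k\le i<t}\beta_{ti}\xi_i\Big|\le\max_{k\le j<t}\Big|\sum_{j\le i<t}\alpha_i\xi_i\Big|,$$

so the noise term tends to zero. Since $V_L-o(1)\le V_{Q_i}\le V_U+o(1)$, we obtain

$$\sum_{s\in x}w_t(s,a)T_s^aV_L-o(1)\ \le\ Q_t(x,a)\ \le\ \sum_{s\in x}w_t(s,a)T_s^aV_U+o(1).\tag{3}$$

For each entry, take subsequences that attain $U(x,a)$ and $L(x,a)$ and along which its shares converge. Fairness makes the limits positive, which proves (2). The last claim is the comparison principle for (1). □

We now show how to produce a prescribed oscillation. Fix any sequence $c_n\in(0,1]$ with $\sum c_n=\infty$ and $\sum c_n^2<\infty$. Our schedules use it for their step sizes, indexed either by the total number of backups or by the number of backups of the current entry.

A *stage* $(s,a,\tau)$ changes the entry $q=Q(\phi(s),a)$ for a duration $\tau$ according to

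$$\dot q=T_s^aV_Q-q,$$

and holds the other entries fixed. A *program* is a finite list of stages with positive rational durations, in which every ground pair occurs and every entry receives total duration at least one. In one *round* of a program, Q-learning takes the stages in order and backs up $(s,a)$ until the step sizes used in that stage sum to at least $\tau$. Put $\rho=\gamma+(1-\gamma)/e<1$.

**Lemma 3** *Stages are nonexpansive, and a program is a $\rho$-contraction on tables. Call the closed path traced from its fixed point its* orbit. *Repeating rounds of the program is a fair schedule, and almost surely the set of limit points of $Q_t$ is the orbit.*

**Proof** Run the same stages from two tables at distance $D$. Within a stage, the difference $d$ in the moving entry satisfies

$$d(\sigma)=e^{-\sigma}d(0)+\int_0^\sigma e^{-(\sigma-\theta)}h(\theta)\,d\theta,$$

where $|h|$ is at most $\gamma$ times the current distance. The largest distance $D'$ thus satisfies $D'\le\max\{D,\gamma D'\}$, so $D'\le D$. It follows that $|h|\le\gamma D$. After an entry has received total duration $\sigma$, its difference is at most $\gamma D+(1-\gamma)De^{-\sigma}$. This proves the first sentence.

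After the backups of a stage $(s,a,\tau)$, the share of $(s,a)$ is at least $1-e^{-\tau}$. The step sizes used before that stage recurs sum to at most a constant $K$. Once they are below $1/2$, they multiply the share by no less than $e^{-2K}$. The schedule is therefore fair.

Within a stage, Q-learning is a noisy Euler scheme for a bounded, 1-Lipschitz scalar field. By the discrete Gronwall inequality, its deviation from the exact solution with the same starting table is at most a constant times

$$\max_j\Big|\sum_{i\le j}\alpha_i\xi_i\Big|+\sum_i\alpha_i^2+\max_i\alpha_i,$$

with indices restricted to that stage. This tends to zero almost surely over the rounds. The distance $D_k$ from the fixed point at the start of round $k$ therefore obeys $D_{k+1}\le\rho D_k+o(1)$. So $D_k\to0$, and late rounds trace the whole orbit with vanishing error. □

These schedules choose which ground state to sample, as a simulator permits. In a communicating MDP they can also be run along one trajectory, by giving step size zero to the transitions used for travel.

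Orbits can be designed in discrete steps. A *move* replaces one entry $Q(x,a)$ by a number between $Q(x,a)$ and $T_s^aV_Q$, inclusive, for some $s\in x$. The entry is *at rest* if $Q(x,a)=T_s^aV_Q$ for some $s\in x$. An *$\varepsilon$-circuit* is a sequence of tables $Z_0,\dots,Z_n=Z_0$ such that

- each step is either a move or an arbitrary *jump*;
- the jumps have total length at most $\varepsilon$;
- each entry is at rest in at least one $Z_j$.

**Lemma 4** *For every $\varepsilon$-circuit with $\varepsilon>0$, some program has an orbit within Hausdorff distance $4\varepsilon/(1-\rho)$ of the polygon through $Z_0,\dots,Z_n$.*

**Proof** Consider a move that raises an entry $q$ toward $g=T_s^aV_{Z_j}$. In the corresponding stage the target is nondecreasing in $q$, so $\dot q\ge g-q$. The stage therefore follows the segment of the move and can be stopped, at a rational time, as close to its end as we like. Downward moves are symmetric.

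Replace each nontrivial move by such a stage, and omit the jumps. For each entry, insert a stage of duration one at a table where it is at rest, using the state that witnesses this. Finally, append a very short stage for every ground pair. Choose the durations so that the stopping errors and the displacements of the appended stages total at most $\varepsilon$.

Stages are nonexpansive, so errors at most add. The path of this program from $Z_0$ is thus within Hausdorff distance $2\varepsilon$ of the polygon, and it ends within $2\varepsilon$ of $Z_0$. The fixed point is then within $2\varepsilon/(1-\rho)$ of $Z_0$, and the orbit stays that close to the path. □

### 3.3 Two New Types of Abstraction

**Definition 3**

1. *A* dominance abstraction $\phi_{\rm dom}$ *is one in which, for every class $x$, $G(x)$ is nonempty and*
$$Q^+(x,a)\le\max_{b\in G(x)}Q^-(x,b)\quad\text{for all }a\notin G(x).\tag{4}$$
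2. *A* weight-irrelevance abstraction $\phi_w$ *is one in which $Q_w$ has positive margin for every positive weighting $w$.*

Neither type requires two states to have equal values. The weak inequality in (4) matters. Even under $a^*$-irrelevance, a bad action may be optimal at some states of its class, and then (4) holds with equality. The next lemma shows that positive weights always break such ties correctly.

**Lemma 5** *Let $\phi$ be a dominance abstraction, and let $U,L$ satisfy (2) with positive weightings. Then $U(x,a)<\max_{b\in G(x)}L(x,b)$ whenever $a$ is bad at $x$.*

**Proof** Let $\pi(x)$ maximize $Q^-(x,\cdot)$ over $G(x)$. By (4) and $Q^-\le Q^+$, we have $Q^-(x,\pi(x))=V^-(x)$. For bad $a$, Lemma 2 gives

$$U(x,a)\le Q^+(x,a)\le V^-(x)\le L(x,\pi(x)).\tag{5}$$

We examine equality at each end.

Let $E$ be the set of entries at which $U=Q^+$. For $(y,b)\in E$,

$$Q^+(y,b)\le\sum_{s\in y}w(s,b)T_s^bV_U\le\sum_{s\in y}w(s,b)T_s^bV^+\le Q^+(y,b).$$

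Positivity forces $T_s^bV_U=T_s^bV^+=Q^+(y,b)$ for every $s\in y$. Hence $V_U(y')=V^+(y')$ whenever $y'=\phi(s')$ and $\gamma P^b_{ss'}>0$. A maximizer $b'$ of $U(y',\cdot)$ then has $(y',b')\in E$ and $Q^+(y',b')=V^+(y')$.

If $E$ is nonempty, let $d\ge0$ be the maximum of $Q^+(y,b)-Q^*(s,b)$ over $(y,b)\in E$ and $s\in y$. Since $V^*(s')\ge Q^*(s',b')$,

$$Q^+(y,b)-Q^*(s,b)=\gamma\sum_{s'}P^b_{ss'}\big[V^+(\phi(s'))-V^*(s')\big]\le\gamma d.$$

So $d=0$, and $Q^*(s,b)=Q^+(y,b)$ for all $(y,b)\in E$ and $s\in y$.

Next let $F$ be the set of classes with $L(y,\pi(y))=V^-(y)$. For $y\in F$, the second inequality in (2) similarly forces $T_s^{\pi(y)}V_L=T_s^{\pi(y)}V^-=V^-(y)$ for all $s\in y$. If $\gamma P^{\pi(y)}_{ss'}>0$, then $y'=\phi(s')$ satisfies

$$V^-(y')\le L(y',\pi(y'))\le V_L(y')=V^-(y'),$$

so $y'\in F$. Because $\pi(y)$ is good,

$$V^*(s)-V^-(y)=\gamma\sum_{s'}P^{\pi(y)}_{ss'}\big[V^*(s')-V^-(\phi(s'))\big].$$

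Taking the maximum over these states shows that $V^*(s)=V^-(y)$ whenever $s\in y\in F$.

If (5) held with equality throughout, then $(x,a)\in E$ and $x\in F$. We would have $Q^*(s,a)=V^*(s)$ for every $s\in x$, and $a$ would be good. □

### 3.4 Properties of the Abstractions

We first place the new types in the hierarchy. They lie between its last two levels, so the planning guarantee of [12, Theorem 3] extends to them for positive weightings.

**Theorem 1** *The following implications hold, and none can be reversed:*

$$a^*\text{-irrelevance}\ \Rightarrow\ \text{dominance}\ \Rightarrow\ \text{weight-irrelevance}\ \Rightarrow\ \pi^*\text{-irrelevance}.$$

**Proof** Under $a^*$-irrelevance, the proof of Lemma 1 gives $Q^-(x,b)=V^+(x)$ for good $b$, which implies (4). For the second implication, apply Lemma 5 with $U=L=Q_w$. For the third, a positive margin requires a good action in every class. Section 4 separates the four types. □

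We now turn to Q-learning and the main result.

**Theorem 2** *Let $\phi$ be any abstraction of a finite discounted MDP.*

1. *Q-learning succeeds under every fair schedule if and only if $\phi$ is a dominance abstraction. Otherwise there is a deterministic fair schedule under which, almost surely, all greedy policies are suboptimal at infinitely many times.*
2. *Q-learning succeeds under some fair schedule if and only if $\phi$ is a $\pi^*$-irrelevance abstraction. The schedule can be taken deterministic.*
3. *There is a single adaptive scheduling rule, given neither $P$ nor $R$, that is fair and successful on every MDP for which $\phi$ is a $\pi^*$-irrelevance abstraction.*

**Proof** *Part 1.* Under dominance, every limit point lies between $L$ and $U$, so Lemmas 2 and 5 give success.

Suppose dominance fails. If some $G(x)$ is empty, every abstract policy is suboptimal and any program will do. Otherwise there is a bad action $a$ at some $x$ with

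$$c:=Q^+(x,a)>g:=\max_{b\in G(x)}Q^-(x,b).$$

Start from $Q^+$ and hold the entry $(x,a)$ at $c$. Sweep repeatedly through the other entries with the moves $Q(y,b)\leftarrow\min_{s\in y}T_s^bV_Q$. Each sweep is a $\gamma$-contraction on those entries, so the sweeps converge to a table $Z$ that these moves leave fixed.

Let $D=\max_y[V_Z(y)-V^-(y)]$. Every entry other than $(x,a)$ satisfies $Z(y,b)\le Q^-(y,b)+\gamma D$. Since $V^-(x)\ge g$, it follows that $D\le\max\{\gamma D,c-g\}$, and hence $D\le c-g$. For every good $b$,

$$Z(x,b)\le g+\gamma(c-g)=Z(x,a)-(1-\gamma)(c-g).\tag{6}$$

After enough sweeps, jump to $Z$. Then sweep through all entries with $\max$ in place of $\min$. These sweeps converge to $Q^+$, and a second short jump closes the circuit. Every entry is at rest in $Q^+$, so we have an $\varepsilon$-circuit through $Z$ for any $\varepsilon>0$. For small $\varepsilon$, Lemmas 3 and 4 and inequality (6) give a deterministic fair schedule under which $a$ strictly beats every good action infinitely often.

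*Part 2.* Success requires every $G(x)$ to be nonempty. Assume this holds and that some action is bad, since otherwise any program succeeds. We will let the bad entries settle while the state values are low, and let one good entry in each class settle while they are high. The low values must be chosen so that no bad action takes the lead in between.

Let $u$ solve the contraction equation

$$u(x)=\max_{b\in G(x)}\max_{s\in x}T_s^bu,$$

and let $\pi(x)$ be a maximizing action. The policy $\pi$ is optimal in the ground MDP, so comparison with its Bellman operator gives $u(\phi(s))\ge V^*(s)$. Put $m(x)=\min_{s\in x}V^*(s)$. Choose $\delta>0$ below all positive numbers of the form $u(x)-m(x)$ or $V^*(s)-Q^*(s,a)$, and define

$$v=\min\{u,m+\delta\},\qquad z(x,a)=\min_{s\in x}T_s^av.$$

We claim that

$$z(x,a)\le v(x)\text{ for all }a,\text{ with strict inequality for bad }a.\tag{7}$$

Since $v(\phi(s))\le V^*(s)+\delta$, we have $T_s^av\le Q^*(s,a)+\gamma\delta$. There are two cases.

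- If $u(x)>m(x)$, then $v(x)=m(x)+\delta$. A state minimizing $V^*$ on $x$ gives $z(x,a)\le m(x)+\gamma\delta<v(x)$.
- If $u(x)=m(x)$, then $V^*$ equals $v(x)=u(x)$ throughout $x$. For good $a$, we have $T_s^av\le T_s^au\le v(x)$. For bad $a$, a state $s\in x$ where $a$ is suboptimal gives $z(x,a)\le Q^*(s,a)+\gamma\delta<v(x)$.

This proves (7). Let $\kappa>0$ be the minimum of $v(x)-z(x,a)$ over all $x$ and bad $a$.

For $f\ge v$, let $Z[f]$ be the table with $f(x)$ at each entry $(x,\pi(x))$ and with $z$ elsewhere. These tables form a convex set. By (7), each has $V_{Z[f]}=f$ and margin at least $\kappa$. Consider the two updates

$$f(x)\leftarrow\max\Big\{v(x),\ \max_{s\in x}T_s^{\pi(x)}f\Big\},\qquad f(x)\leftarrow\max\Big\{v(x),\ \min_{s\in x}T_s^{\pi(x)}f\Big\}.$$

Both preserve $f\ge v$. Both are moves, because when the target is below $v(x)$, the value $v(x)$ lies between the target and $f(x)$. Sweeps of either update are $\gamma$-contractions. The first has fixed point $u$ by the choice of $\pi$, and the second has fixed point $v$ by (7).

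We can therefore travel from $Z[v]$ to $Z[u]$ and back using moves and two arbitrarily short jumps. The entries $(x,\pi(x))$ are at rest in $Z[u]$, and all other entries are at rest in $Z[v]$. This gives an $\varepsilon$-circuit whose whole polygon has margin at least $\kappa$. The margin is 2-Lipschitz, so for $8\varepsilon/(1-\rho)<\kappa$, Lemma 4 gives an orbit with positive margin throughout. Lemma 3 gives success.

*Part 3.* Enumerate the programs, and define the margin of a program as the least margin on its orbit. Run the first program in round 1. Before round $k\ge2$, form the empirical ground model. Declare an action good at $x$ if its estimated optimality gap is at most $k^{-1/3}$ throughout $x$. Among the first $k$ programs, run the earliest whose margin, computed from this model and these declarations, exceeds $k^{-1/3}$. If there is none, run the first program.

Every round samples every ground pair. By Hoeffding's inequality and the Borel–Cantelli lemma, the model error is almost surely $O(\sqrt{\log k/k})$. The function $Q^*$ is locally Lipschitz in the model, so the declarations are eventually correct. The orbit of each fixed program is also locally Lipschitz in the model, by Gronwall's inequality and the $\rho$-contraction. Its margin is therefore estimated with error $o(k^{-1/3})$.

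By Part 2, there is a first program with positive true margin. Eventually it is always accepted and its finitely many predecessors are always rejected. The proof of Lemma 3 uses only the convergence of the noise sums on the sample path, so it applies from that round on. □

The same tools give the exact range of chattering. All limit points lie between $Q^-$ and $Q^+$. If no entry is held fixed in the circuit of Part 1, we obtain fair schedules with limit points arbitrarily near both tables. By Lemma 1, the table therefore converges under all fair schedules exactly under $Q^*$-irrelevance, in agreement with [16], and its row maxima do so exactly under $a^*$-irrelevance. In the latter case, (3) becomes

$$Q_t(x,a)-\sum_{s\in x}w_t(s,a)Q^*(s,a)\to0.$$

When the shares converge, this recovers the fixed-policy result of [12].

Finally, consider a model-based learner that solves its empirical abstract MDP. Here fairness refers to empirical frequencies, that is, to step sizes $1/n$. The next result removes the fixed weighting from [12, Theorem 5].

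**Theorem 3** *Model-based learning succeeds under every fair schedule if and only if $\phi$ is a weight-irrelevance abstraction. No larger class is possible for a learner that sees only abstract transitions and converges to the optimal table on every unaggregated MDP.*

**Proof** Each parameter of the empirical model differs from that of $M_{w_t}$ by an average of bounded martingale differences (compare [21]). This difference tends to zero almost surely. Optimal tables are continuous in the model, so every limit point is $Q_w$ for some positive $w$. This proves sufficiency.

Conversely, let $w$ be a positive weighting for which $Q_w$ has nonpositive margin. Cycle through the entries and draw ground states independently from $w$. This schedule is fair, and its abstract data are distributed exactly as samples from $M_w$. Every learner of the stated kind, including the model-based one, converges to $Q_w$. □

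### 3.5 Checkable Conditions

An exact condition is most useful if it can be tested. We compare three questions, with all inputs rational. For the third, call a schedule *blind* if it starts at a designated state $o$, either follows the sampled transition or restarts at $o$ after each backup, uses step sizes $1/n$, and bases its decisions only on the abstract states, actions, and rewards it has seen. Dominance is sufficient for fair blind schedules, but it need not be necessary.

**Theorem 4**

1. *Dominance can be decided in time polynomial in the input size and $1/(1-\gamma)$.*
2. *Deciding weight-irrelevance is coNP-hard, even with $\gamma=1/2$, two actions, and classes of size at most two.*
3. *It is undecidable whether Q-learning succeeds under every fair blind schedule.*

Hardness results related to Part 2 are known for general uncertain MDPs [5, 20]. Here the uncertainty must arise from an abstraction.

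**Proof** *Part 1.* Linear programming gives $Q^*$ and hence $G$. Fixing the extremal states and actions in (1) gives nonsingular linear systems, so the entries of $Q^\pm$ have polynomial bit length. Iterating (1) for $\mathrm{poly}(\text{input size})/(1-\gamma)$ sweeps, with polynomial precision, therefore decides every comparison in (4).

*Part 2.* Deciding whether a graph with $N$ edges has a cut of at least $k\ge1$ edges is NP-complete [6]. Build an MDP with $\gamma=1/2$ and a zero-reward absorbing sink, as follows. Unspecified rewards are zero, unspecified classes are singletons, and the two actions differ only at $o$.

- Vertex $i$ has a class $\{i^+,i^-\}$, whose states pay $\pm1$ and move to the sink.
- Edge $e=\{i,j\}$ has a class $\{e_i,e_j\}$, whose states move to $i^+$ and $j^+$ respectively.
- A state $d$ moves to $i^+$, where $i$ is a uniform endpoint of a uniform edge.
- At $o$, action 0 pays $\theta=(k-\frac12)/(4N)$ and moves to $d$. Action 1 moves to a uniform edge state.

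The only bad action is action 1 at $o$. As $w$ varies, the vertex classes take arbitrary values $v_i\in(-1,1)$, and each edge class takes half of an arbitrary strict convex combination of its endpoint values. Hence

$$\sup_w\,[Q_w(o,1)-Q_w(o,0)]=\frac1{4N}\max_{\|v\|\le1}\sum_{\{i,j\}}\frac{|v_i-v_j|}{2}-\theta,$$

where the sum is over edges. By convexity, the maximum equals the size of a largest cut. The supremum is positive if that size is at least $k$, and negative otherwise.

*Part 3.* We use the following fact [15]. Given a probabilistic finite automaton, it is undecidable whether it accepts some word with probability above $3/4$ or accepts every word with probability at most $1/4$, even when one case is promised.

Delete the unreachable automaton states. Take $\gamma=1/2$, and let the actions be the letters together with *stop* and *quit*. Besides a zero-reward absorbing sink, there are three classes.

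- The class $Y=\{y_0,y_1\}$. Every action at $y_i$ pays $i$ and moves to the sink.
- The class of all automaton states. Letters pay 0 and follow the automaton. *Stop* pays 0 and moves to $y_1$ from accepting states and to $y_0$ from the others. *Quit* pays 2 and moves to the sink.
- The class $\{o\}$. Letters pay $-2$ and start the automaton. *Stop* pays 0 and moves to $y_0$. *Quit* pays $1/4$ and moves to the sink.

All actions are good in $Y$ and at the sink, and only *quit* is good elsewhere. By Lemma 2, the sink entries tend to 0, $Q_t(o,\textit{quit})$ tends to $1/4$, and all bad actions except possibly *stop* at $o$ eventually trail by a constant.

Suppose every word is accepted with probability at most $1/4$. Before acting in $Y$, a blind schedule has seen nothing about the automaton's current run beyond the word it played. Each reward in $Y$ thus has conditional mean at most $1/4$. The martingale strong law gives $\limsup_tV_{Q_t}(Y)\le1/4$. So $\limsup_tQ_t(o,\textit{stop})\le1/8$, and Q-learning succeeds.

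Suppose instead that some word is accepted with probability above $3/4$. Use independent episodes. With probability $1-\eta$, enter the automaton, play that word, stop, and take a uniform action. With probability $\eta$, take $|S|$ uniform actions. All states are reachable, so this blind schedule is fair. For small $\eta$, the entries of $Y$ converge to limits above $1/2$. Then $Q_t(o,\textit{stop})$ has a limit above $1/4$, and Q-learning fails. □

### 3.6 Summary

Each level of the hierarchy from $Q^*$-irrelevance onward now matches one guarantee exactly. Under all fair schedules, $Q^*$-irrelevance makes the table converge, $a^*$-irrelevance makes the state values converge, dominance makes Q-learning succeed, and weight-irrelevance makes model-based learning succeed. At the coarse end, $\pi^*$-irrelevance is exactly what Q-learning needs when the schedule may be chosen.

## 4 Case Studies

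Three families separate the levels. Each has $\gamma=1/2$, actions 0 and 1, and a parameter $n\ge2$. Action 0 is optimal everywhere, so one class suffices for $\pi^*$-irrelevance.

In LOOPS there are $n$ absorbing states. At state $i$, action 0 pays $2+i/n$ and action 1 pays nothing. The optimal values are distinct, so $a^*$-irrelevance merges nothing. With a single class, however, $Q^+(x,1)=3<4<Q^-(x,0)$, and dominance holds.

In LOTTERY there are absorbing states $z_1,\dots,z_n$, where $z_i$ pays $i$ under either action. From a further state $o$, both actions move to a uniform $z_i$. Action 0 pays $1/n$ there and action 1 pays nothing. Merging all the $z_i$ gives weight-irrelevance with two classes, since $Q_w(o,0)-Q_w(o,1)=1/n$. But in any abstraction where two of the $z_i$ share a class $y$, Lemma 1 gives $V^+(y)-V^-(y)\ge2$. Then

$$Q^+(\phi(o),1)-Q^-(\phi(o),0)\ge\frac12\cdot\frac2n\cdot2-\frac1n>0,$$

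so dominance needs at least $n$ classes. Thus success for every fixed weighting does not imply success under changing behavior.

In PAIRS we keep the $z_i$ and add a state $o_{ij}$ for each $i<j$. There, action 0 pays nothing and moves to $z_j$, while action 1 pays $1/2$ and moves to $z_i$. If $z_i$ and $z_j$ share a class, weights concentrated near $o_{ij}$ make action 1 greedy at its class. Weight-irrelevance therefore needs at least $n$ classes.

Now give PAIRS just two classes, one for the $o_{ij}$ and one for the $z_i$. Both actions lead to the same class, so every convergent run of Q-learning prefers the bad action by $1/2$. Theorem 2 nevertheless supplies a successful schedule. In this example chattering is necessary for success.

| domains | ground states | $\phi_{a^*}$ | $\phi_{\rm dom}$ | $\phi_w$ | $\phi_{\pi^*}$ |
|---|---|---|---|---|---|
| LOOPS | $n$ | $n$ | 1 | 1 | 1 |
| LOTTERY | $n+1$ | $\ge n$ | $\ge n$ | $\le2$ | 1 |
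| PAIRS | $n(n+1)/2$ | $\ge n$ | $\ge n$ | $\ge n$ | 1 |

Table 2: Smallest numbers of abstract states.

Small dominance abstractions also exist in general. Suppose rewards lie in $[0,1]$ and every state has a unique optimal action, ahead of the others by at least $\Delta$. Following the binning idea of [10], group states by their optimal action and by $V^*$, in bins of width $\varepsilon=\Delta(1-\gamma)/(1+\gamma)$. By (1), the largest deviation $D$ of $V^\pm\circ\phi$ from $V^*$ satisfies $D\le\varepsilon+\gamma D$. For bad $a$ and good $b$,

$$Q^+(x,a)-Q^-(x,b)\le\varepsilon-\Delta+\frac{2\gamma\varepsilon}{1-\gamma}=0.$$

So $|A|\lceil2/((1-\gamma)^2\Delta)\rceil$ classes suffice, whatever the number of ground states.

## 5 Conclusions

We have determined exactly which abstractions let Q-learning find an optimal policy under every fair schedule, and which do so under some fair schedule. Both classes are strictly larger than $a^*$-irrelevance, and neither guarantee requires the table to converge.

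The results are asymptotic, and finite-sample rates under dominance remain to be found. The constructed schedules need control over which ground states are backed up. Theorem 4 shows that no computable exact criterion exists for success under all fair blind schedules. The rule in Theorem 2(3) stores a ground model, so it shows what the backup can achieve without saving memory. Whether a successful schedule can be found efficiently with memory close to the size of the abstract table is open, as is the discovery of small dominance abstractions from experience.
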